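# Nonparametric Model Choice among Nearly Redundant Variables

Claude

*Autonomous unpublished manuscript*

We give an algorithm that identifies the $r$ relevant components of a $p$-vector in nonparametric regression, even when other components are almost exact copies of them. Ferraty and Hall (2014) obtained consistent selection when each wrong subset predicts worse than the right one by a fixed amount. We show that, for a regression function with $\beta$ derivatives, this gap may be essentially as small as $n^{-1}\log p+n^{-2\beta/r}$, provided that it survives small smooth perturbations of the function. A fixed gap always does. The design is unknown and need not have a density, and the errors need only finite variance. For $r<2\beta$ the rate is that of a linear model with known coefficients, and is optimal up to a constant. For $2\beta\le r\le4\beta$ it is optimal up to logarithms. Enough unlabelled data remove the second term, whatever the value of $r$.

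## 1. INTRODUCTION

Statisticians have long known that the hardest variables to discard are those which closely resemble a relevant one. Adjacent wavelengths in a spectrum and linked markers on a chromosome are familiar instances, and the resemblance grows as measurement becomes finer. By the *gap* we mean the least increase in mean squared prediction error caused by using a wrong set of variables, no larger than the right set. In this paper we ask how small the gap can be if $r$ relevant variables are to be identified among $p$, from $n$ observations, without a parametric model.

For linear regression with Gaussian design and fixed $r$, the answer is a gap of order $n^{-1}\log p$ (Wainwright, 2009). For nonlinear regression, Ferraty and Hall (2014) introduced NOVAS, which builds lists of promising subsets and ranks them by cross-validation. Their Theorem 1 states that the relevant set is found with probability tending to 1. It requires a gap bounded away from zero, and smooth low-dimensional design densities bounded above and below. Each of these conditions excludes near copies. It also requires $p$ to be polynomial in $n$, and the errors to have many moments. Later procedures, such as those of Azadkia and Chatterjee (2021), Azadkia and Roudaki (2025) and Liu and Zheng (2026), have guarantees under conditions of their own.

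The sharpest general results known to us let the gap shrink at nonparametric rates. For a function with $\beta$ derivatives, arguments based on estimating it need a gap above the estimation error, which is of order $n^{-2\beta/(2\beta+r)}+n^{-1}\log p$ (Yang and Tokdar, 2015). Under conditions on the design, quadratic statistics reduce the first term to about $n^{-4\beta/(4\beta+r)}$. This testing rate cannot be improved when the gap is small because an effect is weak; see Ingster and Suslina (2003), Comminges and Dalalyan (2012) and Lundborg *et al.* (2024).

Faster rates are known for special designs. For discretised random curves, a setting studied by Ferraty *et al.* (2010), Poß *et al.* (2020) locate the relevant points superconsistently. They need no relation between $r$ and $\beta$, but they assume a Gaussian or elliptical process and nonzero average partial derivatives.

We show that, for any design, a gap which is small because of redundancy is easier to handle than the nonparametric rates suggest. Such a gap is *stable*, in the sense that it persists when the regression function is perturbed slightly. We prove that a stable gap of order $n^{-1}\log p+n^{-2\beta/r}$ suffices, with an extra logarithmic factor if $r=2\beta$. The second term is always below the estimation rate. It is below the testing rate when $r<4\beta$, and throughout that range we prove a lower bound that matches up to logarithms. With two derivatives, as assumed by Ferraty and Hall, this settles the exponent for all $r\le8$.

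Several ingredients are borrowed. The closest-pair test between convex hypotheses is due to Burnashev (1979); see also Goldenshluger *et al.* (2015). Tournaments between convex pieces of a model go back to Le Cam (1973) and Birgé (1983). Testing one regression in the direction of a rival is the idea of Davidson and MacKinnon (1981), and our clipping follows Catoni (2012). The exponent $2\beta/r$ occurs in variance estimation on a grid (Cai *et al.*, 2009). Our lower bound uses a principle from graph property testing, that a sparse sample reveals no long cycle (Goldreich and Ron, 2002). To our knowledge the stable gap, its rate for arbitrary unknown designs, and the construction showing that rate to be sharp are new.

The method is described in Section 2 and illustrated analytically in Section 3. The theorems are stated in Section 4 and proved in the appendices.

## 2. METHODOLOGY

### 2.1. Measuring the gap between models.

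Let $(X_i,Y_i)$, for $1\le i\le N$, be independent copies of $(X,Y)$, where $X\in[0,1]^p$ and $p\ge2$. We observe every $X_i$, and we observe $Y_i$ for $i$ in a set $I$ of size $n\ge2$. The usual case is $N=n$. If $N>n$ we put the rows in random order, so that $I$ is a uniformly distributed subset, independent of the pairs. Write $x^J$ for the subvector of $x$ indexed by $J$. We suppose that $E(Y\mid X)=g(X^S)$, where $|S|=r$.

Fix $\beta>1$ and $B>0$, and let $b$ be the largest integer strictly less than $\beta$. Let $\mathcal F_\ell$ consist of the functions on $[0,1]^\ell$ whose partial derivatives of orders $0,\ldots,b$ are bounded by $B$, those of order $b$ being Hölder continuous with exponent $\beta-b$ and constant $B$. The case $\beta=2$ covers functions with two bounded derivatives. Put
$$\|f\|_*=\max\big(\sup|f|,\ \max_j\sup|\partial_jf|\big).$$
The class $\mathcal F_\ell$ is convex, and is compact in this norm by the Arzelà–Ascoli theorem.

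For $\eta\ge0$ define the *stable gap*
$$\Delta_\eta=\min_J\ \ \min_{f\in\mathcal F_r:\ \|f-g\|_*\le\eta}\ \ \min_{F\in\mathcal F_{|J|}}\ E\{f(X^S)-F(X^J)\}^2, \tag{2.1}$$
where $J$ ranges over the sets $J\ne S$ with $1\le|J|\le r$. Thus $\Delta_0$ is the ordinary gap. By the triangle inequality,
$$\Delta_\eta^{1/2}\ge\Delta_0^{1/2}-\eta. \tag{2.2}$$

### 2.2. Overview of algorithm.

A cross-validation score carries the error of a nonparametric fit, which may be far larger than the gap. We therefore compare subsets without fitting $g$.

The values that a smooth function of $X^J$ can take at the sample points form a convex set in $\mathbb R^N$. Any two of these sets meet, since both contain constant vectors. However, if we cut the set belonging to $S$ into a bounded number of convex pieces, the piece containing $g$ is separated from each wrong model by a hyperplane. That hyperplane can be found from the covariates alone. The responses are needed only to estimate one linear functional, and this can be done at the parametric rate.

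### 2.3. Details of algorithm.

The inputs are $\beta$, $B$, an upper bound $R$ for $r$, an upper bound $\sigma^2$ for the error variance, a radius $\eta>0$ and an error probability $\alpha\in(0,1)$.

For each $\ell\le R$, cover $\mathcal F_\ell$ by finitely many closed $\|\cdot\|_*$-balls of radius $\eta/2$. Their nonempty intersections with $\mathcal F_\ell$ are called *cells*. Each cell is compact and convex, and has diameter at most $\eta$. Let $M$ be the largest number of cells for any $\ell\le R$; it does not depend on $n$, $N$ or $p$. Put
$$\lambda=\log(3Mp^R/\alpha),\qquad V=\sigma^2+4B^2,\qquad \theta=\{\lambda/(nV)\}^{1/2},$$
and $\psi(z)=\max\{-1,\min(z,1)\}$. On $\mathbb R^N$ we use the inner product $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|_N$.

*Step 1: Listing the candidates.* Take a list of distinct nonempty subsets of size at most $R$, in order of nondecreasing size. It may be the complete list, the subsets examined by NOVAS, or the output of any other screening method applied to the same data.

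*Step 2: Comparing two subsets.* Suppose that $J'$ challenges $J$. For each cell $\mathcal C$ of $\mathcal F_{|J'|}$, find vectors
$$u\in\big\{(f(X_i^{J'}))_{i\le N}:f\in\mathcal C\big\},\qquad v\in\big\{(F(X_i^{J}))_{i\le N}:F\in\mathcal F_{|J|}\big\} \tag{2.3}$$
that minimise $d=\|u-v\|_N$. Among minimising pairs take the one with least $\|v\|_N$. Put $T=0$ if $d=0$, and otherwise
$$T=\sum_{i\in I}\psi\{\theta\,(Y_i-v_i)(u_i-v_i)/d\}. \tag{2.4}$$
We say that $J'$ *beats* $J$ if $T>2\lambda$ for at least one cell.

*Step 3: Passing through the list.* Call the first subset the holder. Each later subset in turn challenges the holder, and replaces it if it beats it. The output $\widehat S$ is the last holder.

### 2.4. Practical issues.

The algorithm solves at most $M$ convex programs for each listed subset, and their size does not depend on $p$.

They can be replaced by quadratic programs with $O(N)$ unknowns and $O(N^2)$ linear constraints. Attach an unknown Taylor polynomial to each sample point and to each point of a fixed fine grid, and impose Whitney's compatibility inequalities. Define cells by confining the values and gradients on the grid to short intervals. By Whitney's extension theorem (Stein, 1970, Chapter VI), the resulting sets lie between sets of the form (2.3) for $B$ and for a constant multiple of $B$. Our proof uses only these inclusions, provided that the larger constant is used in (2.1) and in $V$.

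The constant $M$ is large. Our aim is to establish what is attainable, and we report no numerical results.

## 3. EXAMPLES

### 3.1. A fixed gap.

The criterion of Ferraty and Hall for a subset $J$ equals
$$E\big[w(X^J)\,{\rm var}\{g(X^S)\mid X^J\}\big]\big/E\,w(X^J).$$
Under their conditions the weight $w$ is bounded and its mean is bounded away from zero. Their assumption (5.4)(a) therefore keeps $\Delta_0$ bounded away from zero. By (2.2) the same is true of $\Delta_\eta$ for a small fixed $\eta$. In their setting, then, stability is automatic.

### 3.2. Near copies.

Let $X=Z+\rho U$, where $U$ is uniform on $[-1,1]^p$ and independent of $Z\in[\rho,1-\rho]^p$. The law of $Z$ is arbitrary, so its components may be exact copies, or exact functions, of one another. Suppose that $P\{|\partial_jg(Z^S)|\ge3\eta\}\ge c$ for each $j\in S$. Suppose also that $\rho$ is so small that each $\partial_jg$ changes by at most $\eta$ when its arguments change by at most $\rho$. Then
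$$\Delta_\eta\ge c\,\eta^2\rho^2/3. \tag{3.1}$$

To see this, take $J$, $f$ and $F$ as in (2.1), and $j\in S\setminus J$. Condition on $Z$ and on all components of $U$ except the $j$th. Then $F(X^J)$ is constant. If $|\partial_jg(Z^S)|\ge3\eta$, then $f(X^S)$ is a monotone function of the remaining component, with absolute slope at least $\eta\rho$. Its conditional variance is thus at least $\eta^2\rho^2/3$, which gives (3.1).

For $r<2\beta$, Theorem 1 therefore gives exact selection once $\rho^2$ exceeds a constant multiple of $n^{-1}\log p$. Pure interactions, such as $g(x)=\prod_j(x_j-\frac12)$, are included.

### 3.3. Weak effects.

If $g(x)=x_1+\delta x_2$ with $|\delta|\le\eta$, then $\Delta_\eta=0$. Our results do not improve on the testing rate for effects that vanish in this way.

## 4. THEORETICAL PROPERTIES

### 4.1. Main result.

Define
$$\gamma_N=N^{-2\beta/r}\quad\text{if }r\ne2\beta,\qquad\gamma_N=N^{-1}(\log N)^2\quad\text{if }r=2\beta. \tag{4.1}$$
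Assumptions (4.2) and (4.3) are given in Section 4.2, and the proof is in Appendix A.

**Theorem 1.** *If (4.2) and (4.3) hold then, with probability at least $1-\alpha$, the algorithm returns $\widehat S=S$ for every list that contains $S$. In particular it does so for the complete list.*

For example, take $\alpha=1/p$, hold the other inputs fixed, and let $p\to\infty$. Then $P(\widehat S=S)\to1$ as soon as $\Delta_\eta$ exceeds a constant multiple of $n^{-1}\log p+\gamma_N$. On the event $\widehat S=S$, any estimator built from the selected variables coincides with its oracle counterpart, so the two have the same limit distribution.

### 4.2. Assumptions (4.2) and (4.3).

We assume that the data are sampled as in Section 2.1, and that
$$E(Y\mid X)=g(X^S),\qquad g\in\mathcal F_r,\qquad 1\le r\le R,\qquad{\rm var}(Y\mid X)\le\sigma^2. \tag{4.2}$$
We also assume that
$$\Delta_\eta\ge C_0\,(n^{-1}\lambda+\gamma_N), \tag{4.3}$$
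where $C_0$ is a sufficiently large constant depending only on $r$, $\beta$, $B$ and $\sigma$.

### 4.3. Discussion of assumptions.

By Section 3.1, condition (4.3) relaxes assumption (5.4)(a) of Ferraty and Hall. Their density conditions (5.4)(c) and (5.6)(c) are dropped. With a fixed gap, $\log p=o(n)$ suffices in place of polynomial growth, and two error moments suffice in place of many. Their stopping threshold must lie below the unknown gap. We need no knowledge of the gap, although we need the upper bounds $B$, $\sigma$ and $R$. The radius $\eta$ may tend to zero slowly enough that $M\le p$, since decreasing $\eta$ can only increase $\Delta_\eta$.

Their assumption (5.4)(b) serves to keep $S$ on lists of length $\sqrt q$, where $q$ is the computing budget. Theorem 1 can be applied to those lists. Alternatively it can be applied to the complete list, with no such assumption. As printed, their (5.4)(a) makes every wrong $r$-subset count towards the bound in (5.4)(b), once the threshold there is below the gap. Then $\sqrt q$ is of larger order than $p^r$, and for $R\le2r$ the complete list is within budget.

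Bounded support is only a convenience. For unbounded covariates, multiply the $i$th entries in (2.3) by the indicator that all components of $X_i^{J\cup J'}$ lie in a fixed interval, and insert the corresponding indicator in (2.1). The proof is unchanged.

Table 1 compares the rates for two derivatives. The first two rows concern the ordinary gap, and the last row concerns the stable gap.

*Table 1. Exponents $a$ in the rate $n^{-a}$, ignoring logarithms, when $\beta=2$, $N=n$ and $p$ is polynomial in $n$. A fixed gap corresponds to $a=0$.*

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Estimation rate | 4/5 | 2/3 | 4/7 | 1/2 | 4/9 | 2/5 | 4/11 | 1/3 |
| Testing rate | 8/9 | 4/5 | 8/11 | 2/3 | 8/13 | 4/7 | 8/15 | 1/2 |
| Theorems 1 and 2 | 1 | 1 | 1 | 1 | 4/5 | 2/3 | 4/7 | 1/2 |

The term $\gamma_N$ is the price of not knowing the design. For $r>2\beta$ it is absorbed by the first term when $N\ge n^{r/(2\beta)}$. If the design is known we can simulate as many unlabelled vectors as we wish, and the rate is then $n^{-1}\log p$ for every $r$.

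### 4.4. Short lists.

If the relevant variables have marginal effects, screening in the manner of Fan *et al.* (2011) gives a short list, again without density conditions. Fix an integer $k$ and put
$$\kappa_j=\max_{1\le l\le k}\big|{\rm cov}\{Y_1,\ 1(X_{1j}\le l/k)\}\big|.$$

**Proposition 1.** *Assume (4.2). Suppose that, for some $\tau>0$, we have $\kappa_j\ge2\tau$ for all $j\in S$, at most $s$ variables have $\kappa_j>\tau$, and $\lfloor n/2\rfloor\tau^2>16V\log(2kp/\alpha)$. Then $O(knp)$ operations yield $s$ variables which include $S$ with probability at least $1-\alpha$.*

In this case Theorem 1 needs only one pass over the $p$ variables, followed by at most $s^R$ comparisons.

### 4.5. Optimality.

Let the errors $Y-g(X^S)$ be normal $N(0,\sigma^2)$ and independent of $X$, and let $B>r$ and $0<\eta\le\frac14$. Define
$$\mathcal R(\delta)=\inf_{\widetilde S}\,\sup P(\widetilde S\ne S).$$
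The infimum is over all selection rules. The supremum is over all designs, sets $S$ of size $r$, and $g\in\mathcal F_r$ for which $\Delta_\eta\ge\delta$.

**Theorem 2.** *There are constants $c>0$ and $p_0$, depending only on $r$, $\beta$ and $\sigma$, for which the following statements hold.*

*(a) If $p\ge p_0$ and $\log p\le n$, then $\mathcal R(c\,n^{-1}\log p)\ge\frac12$ for every $N$.*

*(b) If $r\ge2\beta$, $p\ge2r$ and $n\le N^{4\beta/r}$, then*
$$\liminf_{N\to\infty}\ \mathcal R\{c\,N^{-2\beta/r}(\log N)^{-5}\}\ge\tfrac12 .$$

*(c) For every design, $S$ and $g$, there are $J$, $f$ and $F$ as in (2.1) such that every rule satisfies*
$$P_f(\widetilde S\ne S)+P_F(\widetilde S=S)\ge\tfrac12\exp\{-n\Delta_\eta/(2\sigma^2)\}.$$
*Here $P_f$ and $P_F$ correspond to the regression functions $f(X^S)$ and $F(X^J)$.*

Parts (a) and (c) are standard. Part (a) shows that (4.3) is sharp up to a constant when $r<2\beta$. Part (c) explains the definition (2.1): for any design, unless $n\Delta_\eta$ is large, some function near $g$ cannot be told from a function of the wrong variables.

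Part (b) is the main lower bound. When $N=n$ it covers $2\beta\le r\le4\beta$. The designs it uses are discrete, and better rates may hold for more regular ones. When $n>N^{4\beta/r}$, Theorem 1 remains valid but we do not know the optimal rate.

## APPENDIX A: PROOF OF THEOREM 1

Throughout, $C$ denotes constants depending only on $r$, $\beta$ and $B$.

**Lemma 1.** *Let $Z_1,\ldots,Z_N$ be independent, with $\mu=N^{-1}\sum_iEZ_i$ and $N^{-1}\sum_iEZ_i^2\le V$. Let $I$ be an independent, uniformly distributed subset of size $n$. For $\lambda>0$ put $\theta=\{\lambda/(nV)\}^{1/2}$ and $T=\sum_{i\in I}\psi(\theta Z_i)$. Then each of the events $T-n\theta\mu\ge2\lambda$ and $T-n\theta\mu\le-2\lambda$ has probability at most $e^{-\lambda}$.*

*Proof.* We have $e^{\psi(z)}\le1+z+z^2$ for all real $z$. This is standard for $|z|\le1$, and the right side exceeds 3 for $z>1$ and exceeds 1 for $z<-1$.

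Put $a_i=1+\theta EZ_i+\theta^2EZ_i^2>0$. By Maclaurin's inequality, the average of $\prod_{i\in I}a_i$ over subsets of size $n$ is at most $(N^{-1}\sum_ia_i)^n$. Hence
$$Ee^T\le(1+\theta\mu+\theta^2V)^n\le\exp(n\theta\mu+\lambda).$$
Markov's inequality gives the first bound. Since $\psi$ is odd, the second follows on replacing $Z_i$ by $-Z_i$. ∎

The next lemma shows that the stable gap is visible in the sample. Fix a cell $\mathcal C_g$ containing $g$.

**Lemma 2.** *Assume (4.2) and (4.3), and let $J\ne S$ with $1\le|J|\le r$. With probability at least $1-e^{-\lambda}$, the distance in Step 2 for $J'=S$ and $\mathcal C=\mathcal C_g$ satisfies $d^2\ge\Delta_\eta/6$.*

*Proof.* Write $P$ for expectation over $X$, and $P_N$ for the average over $X_1,\ldots,X_N$. Let $\mathcal D$ be the class of functions $f(x^S)-F(x^J)$ with $f\in\mathcal C_g$ and $F\in\mathcal F_{|J|}$. It is convex, compact in the supremum norm, and bounded by $2B$. Let $\xi$ minimise $P\phi^2$ over $\phi\in\mathcal D$, and put $D^2=P\xi^2$. Since $\mathcal C_g$ has diameter at most $\eta$, we have $D^2\ge\Delta_\eta$. Differentiating $P\{\xi+t(\phi-\xi)\}^2$ at $t=0$ gives
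$$P(\xi\phi)\ge D^2\quad\text{for all }\phi\in\mathcal D. \tag{A.1}$$

Thus a single function $\xi$ certifies the whole gap, and it is enough to control
$$W=\sup_{\phi\in\mathcal D}|(P_N-P)(\xi\phi)|.$$
This process is linear in $\phi$, and its size is proportional to the small quantity $D$.

Let $H(t)$ be the logarithm of the $t$-covering number of $\mathcal D$ in the supremum norm. The entropy bound for Hölder classes (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $H(t)\le Ct^{-r/\beta}$ for $0<t\le4B$. Also
$$\|\xi\phi-\xi\phi'\|_N\le\|\xi\|_N\,\sup|\phi-\phi'|.$$
We symmetrise, and apply Dudley's truncated entropy bound (Wainwright, 2019, Theorem 5.22) conditionally on the covariates. For $0<a\le B$ this gives
$$EW\le C\,E\|\xi\|_N\,\Big[a+N^{-1/2}\int_a^{4B}\{1+H(t)\}^{1/2}\,dt\Big].$$
Take $a=BN^{-\beta/r}$. The term in square brackets is then of order $N^{-1/2}$, $N^{-1/2}\log N$ or $N^{-\beta/r}$, according as $r<2\beta$, $r=2\beta$ or $r>2\beta$. Since $E\|\xi\|_N\le D$,
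$$EW\le CD\,(N^{-1/2}+\gamma_N^{1/2}).$$

Talagrand's inequality (Bousquet, 2002) states that, for a class of functions bounded by $A_1$ and with second moments at most $A_2^2$, the supremum satisfies
$$W\le2EW+C\{A_2(\lambda/N)^{1/2}+A_1\lambda/N\}$$
with probability at least $1-e^{-\lambda}$. Here $A_1=4B^2$ and $A_2=2BD$. As $\lambda\ge1$ and $N\ge n$, on that event
$$W\le C\{D\gamma_N^{1/2}+D(\lambda/n)^{1/2}+\lambda/n\}\le D^2/2,$$
where the last step uses (4.3) with $C_0$ large.

By (A.1) we then have $P_N(\xi\phi)\ge D^2/2$ for all $\phi\in\mathcal D$. Since $\xi\in\mathcal D$, we also have $P_N\xi^2\le3D^2/2$. The Cauchy–Schwarz inequality yields $P_N\phi^2\ge D^2/6$ for all $\phi\in\mathcal D$, as required. ∎

*Proof of Theorem 1.* Consider any $J$, $J'$ and $\mathcal C$ with $d>0$, and condition on the covariates. Then $u$ and $v$ are fixed. Put $\mathbf g=(g(X_i^S))_{i\le N}$. The variables $Z_i=(Y_i-v_i)(u_i-v_i)/d$ are conditionally independent, and $Y_i-v_i$ has conditional second moment at most $V$. So Lemma 1 applies to (2.4), with
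$$\mu=\langle\mathbf g-v,\ u-v\rangle_N/d.$$
Since $(u,v)$ is a closest pair in two convex sets,
$$\langle u'-u,\ u-v\rangle_N\ge0,\qquad\langle v'-v,\ u-v\rangle_N\le0 \tag{A.2}$$
for all $u'$ in the first set at (2.3) and all $v'$ in the second.

Suppose first that $J=S$. Taking $v'=\mathbf g$ in (A.2) gives $\mu\le0$, so $P(T>2\lambda)\le e^{-\lambda}$. This bound is trivial when $d=0$. There are at most $p^R$ nonempty subsets of size at most $R$. Hence the probability that some subset beats $S$ is at most $Mp^Re^{-\lambda}$.

Suppose next that $J'=S$, $\mathcal C=\mathcal C_g$, $J\ne S$ and $|J|\le r$. Taking $u'=\mathbf g$ in (A.2) gives $\mu\ge d$. If $C_0>96V$, then on the event in Lemma 2 we have $d^2>16V\lambda/n$, and so $n\theta\mu>4\lambda$. That event depends only on the covariates. By the two lemmas, $S$ fails to beat $J$ with probability at most $2e^{-\lambda}$.

Therefore, outside an event of probability $3Mp^Re^{-\lambda}=\alpha$, no subset beats $S$, and $S$ beats every other subset of size at most $r$. This event does not involve the list.

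Now take any list containing $S$. Either $S$ is the first holder, or it meets a holder of size at most $r$ and replaces it. It is never replaced afterwards. ∎

*Proof of Proposition 1.* Split the labelled observations into $n'=\lfloor n/2\rfloor$ disjoint pairs. For a pair $(i,i')$, the variable
$$\tfrac12\,(Y_i-Y_{i'})\,\{1(X_{ij}\le l/k)-1(X_{i'j}\le l/k)\}$$
has mean equal to the covariance in the definition of $\kappa_j$, and second moment at most $V$. Apply Lemma 1 with both sample sizes equal to $n'$, and with $\lambda'=\log(2kp/\alpha)$ in place of $\lambda$. With probability at least $1-\alpha$, the statistics $T/(n'\theta)$ estimate all $kp$ covariances to within $2(V\lambda'/n')^{1/2}<\tau/2$.

On that event the estimate of $\kappa_j$ exceeds $3\tau/2$ for every $j\in S$, and does so for at most $s$ variables. We retain the $s$ variables with the largest estimates. ∎

## APPENDIX B: PROOF OF THEOREM 2

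Put $g_0(x)=x_1+\cdots+x_r$, and let $e_1,\ldots,e_r$ be the coordinate vectors. The information inequalities used below can be found in Tsybakov (2009, Chapter 2).

*Proof of (a).* Use the design of Section 3.2. Let the first $r$ components of $Z$ be independent and uniform on $[\frac14,\frac34]$, and let all later components equal the $r$th. Take $\rho^2=\min(\sigma^2,\frac1{16})\,n^{-1}\log p$.

Consider the models with $g=g_0$ and $S=\{1,\ldots,r-1,k\}$, for $r\le k\le p$. Every $f$ in (2.1) has partial derivatives at least $\frac34$, so the argument for (3.1) gives $\Delta_\eta\ge3\rho^2/16$. The Kullback–Leibler divergence between any two of the models is $n\rho^2/(3\sigma^2)\le\frac13\log p$. By Fano's inequality the largest error probability is at least
$$1-\frac{\frac13\log p+\log2}{\log(p-r+1)},$$
which exceeds $\frac12$ for large $p$. ∎

*Proof of (b).* We construct pairs of models, with relevant sets $S=\{1,\ldots,r\}$ and $S'=\{r+1,\ldots,2r\}$. The other components of $X$ are zero. The gap will be created along long chains of design points, of which the sample reveals only short pieces. We take $N$ to be large throughout.

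*Sites.* Put $L=\lceil\log N\rceil$, and let $m$ be the least multiple of $2L$ with $m^r\ge2LN$. Put $h=1/(8rm)$ and $\epsilon=h^\beta/L$. The *sites* are the points
$$(\tfrac12,\ldots,\tfrac12)+h\,(k_1-k_2-\cdots-k_r,\ k_2,\ \ldots,\ k_r),\qquad k_1,\ldots,k_r\in\{1,\ldots,m\}.$$
They lie in $[\frac38,\frac58]^r$ and are at least $h$ apart in the maximum norm. Call $k_1$ the *level* of the site. Each level has $m^{r-1}$ sites, at which $g_0=r/2+hk_1$. We use two copies of the cube and its sites, called side $S$ and side $S'$.

*Chains.* For each level form $m^{r-1}/(2L)$ chains. The total number of chains is $K=m^r/(2L)$, and $N\le K\le2N$. A chain is a path with vertices numbered $-2L,\ldots,2L$. For $1\le t\le2L$, edge $t$ joins vertices $t-1$ and $t$, and edge $-t$ joins vertices $-(t-1)$ and $-t$.

At even levels, the even vertices belong to side $S$ and the odd ones to side $S'$. At odd levels the sides are exchanged. If its two ends are counted as one, a chain has $2L$ vertices on each side. So, for each level and side, we can assign sites to vertices bijectively, with the two ends of a chain sharing a site. Let $\Pi$ denote the collection of these bijections. A vertex with site $z$ is located at $z$, except that the end $\pm2L$ is located at $z\pm\epsilon e_1$.

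*Design.* With probability $\frac12$, choose one of the $4LK$ edges uniformly, and let $X^S$ and $X^{S'}$ be the locations of its vertices on the two sides. With probability $\frac12$, choose $(X^S,X^{S'})$ uniformly from the $r^2+1$ *anchors*, namely $(0,0)$ and $(e_j/4,\,e_{j'}/4)$ for $1\le j,j'\le r$.

*Regression functions.* Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^r$, with $\varphi(0)=1$. For $A\in\{S,S'\}$ put
$$g_A(x)=g_0(x)+\epsilon\sum{\rm sgn}(k)\,\varphi\{(x-z)/h\}.$$
The sum is over the vertices on side $A$ other than ends, $k$ and $z$ are the number and site of the vertex, and ${\rm sgn}(0)=0$. In model $A$ the regression function is $g_A(X^A)$.

The summands have disjoint supports, and since $\epsilon\le h/2$ they vanish at the ends of the chains. Hence at every vertex $k$ of level $k_1$ on side $A$, ends included,
$$g_A=r/2+hk_1+\epsilon\,{\rm sgn}(k). \tag{B.1}$$
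At the anchors the two models have the same mean.

The derivatives of $g_A-g_0$ of order $j$ are $O(\epsilon h^{-j})$. It follows that its Hölder norm of order $\beta$ is $O(\epsilon h^{-\beta})=O(1/L)$. So $g_A\in\mathcal F_r$, and every $f$ with $\|f-g_A\|_*\le\frac14$ has all first partial derivatives at least $\frac12$.

*The gap.* By symmetry it is enough to treat $A=S$. Take $J$, $f$ and $F$ as in (2.1).

If $J\ne S'$, then $J$ omits some $j\in S$ and some $r+j'\in S'$. The anchors $(0,0)$ and $(e_j/4,e_{j'}/4)$ give the same value of $X^J$, and values of $f(X^S)$ that differ by at least $\frac18$. So the expectation in (2.1) exceeds a positive constant depending only on $r$.

If $J=S'$, consider a chain whose ends are on side $S$. In the alternating sum of $f(X^S)-F(X^{S'})$ over its $4L$ edges, all interior vertices cancel. What remains is
$$f(z+\epsilon e_1)-f(z-\epsilon e_1)\ge\epsilon.$$
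The mean square over those edges is therefore at least $\epsilon^2/(4L)^2$. Such chains carry probability $\frac14$. Using $2\beta\le r$, we conclude that for every $\Pi$ and both models,
$$\Delta_\eta\ge\frac{\epsilon^2}{64L^2}\ge c\,N^{-2\beta/r}(\log N)^{-5}. \tag{B.2}$$

*A symmetry of the sample.* Now let the bijections in $\Pi$ be independent and uniformly distributed, and let $Q_A$ be the resulting law of the data in model $A$. Let $\mathcal E$ record, for each $i\le N$, which anchor or which edge of which chain was drawn. Then $\mathcal E$ is independent of $\Pi$. The covariates are a function of $(\mathcal E,\Pi)$. By (B.1), the means of the responses depend only on $\mathcal E$ and $A$.

Let $G$ be the event that no chain receives more than $L$ draws. Then
$$P(G^c)\le K\binom N{L+1}K^{-L-1}\le\frac{2N}{(L+1)!}\to0.$$
On $G$, for each chain $\nu$ let $t_\nu$ be the least $t\ge1$ such that neither edge $t$ nor edge $-t$ was drawn. Then $t_\nu\le L+1$. The *core* of the chain consists of the draws on edges with $|t|<t_\nu$. These involve only vertices with $|k|<t_\nu$. The other draws on the chain involve only vertices with $|k|\ge t_\nu$.

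For $s\in\{-1,1\}^K$, let $s\mathcal E$ be obtained by replacing edge $t$ by edge $s_\nu t$ in the core of each chain $\nu$. This preserves $G$, each $t_\nu$ and the probability of the outcome, and it is its own inverse. On $G$ we may therefore generate the data from $s\mathcal E$ in place of $\mathcal E$, where $s$ is uniform and independent of everything else.

The passage from $\mathcal E$ to $s\mathcal E$ is induced by a permutation of the vertices: in each chain with $s_\nu=-1$, exchange $k$ and $-k$ for $|k|<t_\nu$. This permutation preserves sides and levels, and fixes the ends. It thus leaves the law of $\Pi$ unchanged. Consequently, given $\mathcal E$, the covariates are independent of $s$ and the errors, and their law is the same in both models.

*Comparison of the two models.* Condition on $I$ and on an outcome $\mathcal E$ in $G$. By (B.1), the vector of observed responses is
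$$y_0+\epsilon\sum_\nu s_\nu\,a_{\nu,A}+\text{errors},$$
where $a_{\nu,A}\in\{-1,0,1\}^n$ is supported on the core of chain $\nu$. The entry of $y_0$ is $r/2+hk_1$ for a draw in a core, and is the full mean for any other draw.

The vector $y_0$ is the same in both models. Indeed, an edge drawn outside the core has $|t|\ge2$, so its two vertices have the same sign.

The supports of the vectors $a_{\nu,A}$ are disjoint, and each has at most $L$ elements. Hence the $\chi^2$ divergence of the law of the responses from the normal law with mean $y_0$ and covariance $\sigma^2$ times the identity equals
$$\prod_\nu\cosh\big(\epsilon^2|a_{\nu,A}|^2/\sigma^2\big)-1\ \le\ \exp\{\epsilon^4nL/(2\sigma^4)\}-1.$$
Since $n\le N^{4\beta/r}$, we have $\epsilon^4nL=O(L^{-3})$, so this bound tends to zero uniformly.

Thus, on $G$, both conditional laws of the data approach a common law in total variation. As $P(G^c)\to0$, the total variation distance between $Q_S$ and $Q_{S'}$ tends to zero. Every rule therefore satisfies
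$$Q_S(\widetilde S\ne S)+Q_{S'}(\widetilde S\ne S')\ge1-o(1).$$
For some $\Pi$ and $A$ its error probability is at least $\frac12-o(1)$. Together with (B.2), this proves (b). ∎

*Proof of (c).* Let $J$, $f$ and $F$ attain the minimum in (2.1). The Kullback–Leibler divergence between $P_f$ and $P_F$ is $n\Delta_\eta/(2\sigma^2)$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least half the exponential of minus that divergence. Apply it to the event $\widetilde S=S$. ∎

## REFERENCES

Azadkia, M., Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.*, **49**, 3070–3102.

Azadkia, M., Roudaki, P. (2025). A new measure of dependence: integrated $R^2$. arXiv:2505.18146.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, **65**, 181–237.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, **334**, 495–500.

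Burnashev, M. V. (1979). On the minimax detection of an inaccurately known signal in a white Gaussian noise background. *Theory Probab. Appl.*, **24**, 107–119.

Cai, T. T., Levine, M., Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.*, **100**, 126–136.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.

Comminges, L., Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.*, **40**, 2667–2696.

Davidson, R., MacKinnon, J. G. (1981). Several tests for model specification in the presence of alternative hypotheses. *Econometrica*, **49**, 781–793.

Fan, J., Feng, Y., Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Am. Statist. Ass.*, **106**, 544–557.

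Ferraty, F., Hall, P. (2014). An algorithm for nonlinear, nonparametric model choice and prediction. arXiv:1401.8097.

Ferraty, F., Hall, P., Vieu, P. (2010). Most-predictive design points for functional data predictors. *Biometrika*, **97**, 807–824.

Goldenshluger, A., Juditsky, A., Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.*, **9**, 1645–1712.

Goldreich, O., Ron, D. (2002). Property testing in bounded degree graphs. *Algorithmica*, **32**, 302–343.

Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38–53.

Liu, X., Zheng, L. (2026). Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126.

Lundborg, A. R., Kim, I., Shah, R. D., Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.*, **52**, 2851–2878.

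Poß, D., Liebl, D., Kneip, A., Eisenbarth, H., Wager, T. D., Feldman Barrett, L. (2020). Superconsistent estimation of points of impact in non-parametric regression with functional predictors. *J. R. Statist. Soc.* B, **82**, 1115–1140.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, **55**, 5728–5741.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Yang, Y., Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.*, **43**, 652–674.
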